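# Weight-Free Error Bounds for Event-Triggered Perron Estimators over Directed Networks: A Path-Length Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how much error event-triggering can inject into the estimator that balances a directed network in distributed optimization. The error is governed by the $\ell_1$ length of the path traced by the untriggered estimator. On every fixed strongly connected digraph with $N$ nodes and arbitrary positive weights, this length is shown to be at most $4N-1$, and it can approach $2N-2$. Consequently, an absolute threshold $\delta$ causes an $\ell_1$ error of at most $4N^2\delta$. From a positive initial state, a relative threshold $\sigma\le 1/(12N)$ eventually gives every entry of the Perron vector with relative error at most $6N\sigma$. Both orders are attained on directed cycles. A weight-free ultimate bound follows for event-triggered optimization of smooth strongly convex costs. For switching digraphs with a common Perron vector, the supremum of the length is exactly $2^N-2$.

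## I. INTRODUCTION

In a distributed optimization problem (DOP), a group of agents minimizes a sum of private costs by exchanging states with neighbors [1]. On a weight-unbalanced digraph, the agents must also compensate for the imbalance. One way is to learn a balancing weight at each node and multiply the outgoing messages by it [2]. Xian, Tao, Liu, Wang and Zhao [3] proposed an event-triggered algorithm of this type. Its estimator $\dot\gamma=-\mathcal L\tilde\gamma$ computes the Perron vector $\phi$ of the Laplacian $\mathcal L$ from the most recent broadcasts $\tilde\gamma$, without any division. An event-triggered method based on division was studied in [4].

The effect of outdated or rounded messages is usually estimated spectrally. For errors of size $\delta$, ultimate bounds of the form $\|\mathcal L\|\sqrt N\delta/\lambda_2$ were obtained for undirected graphs in [5] and for balanced digraphs in [6]. The bound for general linear systems in [7] involves the eigenvector matrix and its inverse. The rounding bound for load balancing in [8] involves the inverse spectral gap. The analysis in [3] uses the gap of the symmetrized balanced Laplacian, which can be as small as $2^{3-N}$ even with unit weights.

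Another line of work bounds the total motion of an averaging system. Hendrickx and Tsitsiklis [9] proved that this motion is finite for cut-balanced systems, by showing that weighted sums of the sorted states are monotone. When a weighted average is conserved, their estimate deteriorates with the ratio of the largest to the smallest weight. Chazelle's bound on the $s$-energy [10] is exponential in $N$ and depends on the smallest nonzero interaction weight.

All of these estimates can become arbitrarily large for a fixed number of agents. They therefore do not tell an agent that is ignorant of the network how to choose its threshold. This paper asks whether the deterioration is real: *can a badly weighted digraph amplify triggering errors without limit?* It cannot, and the main contributions are as follows.

First, on every fixed strongly connected digraph, the untriggered estimator started from a unit mass travels an $\ell_1$ distance of at most $4N-1$. Equivalently, this bounds the length of the path of laws of any irreducible continuous-time Markov chain on $N$ states. The bound is asymptotically within a factor of two of the best possible. To the best of the author's knowledge, no linear bound was known without a balance or reversibility assumption.

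Second, the worst-case error of the event-triggered estimator is determined up to absolute constants. It is of order $N^2\delta$ for a constant absolute threshold, and of relative order $N\sigma$ for a relative threshold $\sigma\le1/(12N)$. The relative trigger also preserves positivity and has an explicit eventual inter-event time. This yields a weight-free ultimate bound for smooth strongly convex DOPs.

Third, if the digraph switches while its Perron vector stays fixed, the supremum of the length is exactly $2^N-2$. The linear bound therefore depends on time invariance in an essential way.

Section II states the problem and proves a basic lemma. Section III contains the main results, Section IV gives exactly solvable examples, and Section V concludes.

*Notations:* The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The all-ones vector is $\mathbf 1$, the $i$-th unit vector is $\mathbf e_i$, and $a_+=\max\{a,0\}$. For a node set $S$, write $\phi(S)=\sum_{i\in S}\phi_i$. Inequalities between vectors or matrices are entrywise.

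## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theory

Consider a digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The weight of the edge from $j$ to $i$ is $a_{ij}\ge0$, with $a_{ii}=0$. The out-degrees are $d_i^{out}=\sum_ja_{ji}$. Throughout, a *Laplacian* is a matrix $\mathcal L=\operatorname{diag}(d_i^{out})-[a_{ij}]$, so that $\mathbf 1^T\mathcal L=0$.

**Assumption 1:** The digraph is strongly connected.

There is then a unique $\phi>0$ with $\mathcal L\phi=0$ and $\mathbf 1^T\phi=1$, called the Perron vector, and $e^{-\mathcal Lt}\to\phi\mathbf 1^T$ exponentially. The vector $e^{-\mathcal Lt}\mathbf e_o$ is the law at time $t$ of the Markov chain that starts at $o$ and jumps from $j$ to $i$ at rate $a_{ij}$. Put

$$\Phi=\operatorname{diag}(\phi),\qquad c_{ij}=a_{ij}\phi_j,\qquad W=\mathcal L\Phi,\qquad Q=\Phi^{-1}\mathcal L\Phi .$$

The weights $c_{ij}$ are balanced, that is, $\sum_jc_{ij}=\sum_jc_{ji}=d_i^{out}\phi_i$. Hence $W\mathbf 1=Q\mathbf 1=0$. Both $W^T$ and $Q^T$ are Laplacians of strongly connected digraphs, and the digraph of $W^T$ is balanced.

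### B. Problem statement

The agents seek the minimizer $x^*\in\mathbb R^n$ of $\sum_ih_i$ by running

$$\dot x_i=-\alpha(t)\nabla h_i(x_i)-d_i^{out}\tilde\gamma_i\tilde x_i+\sum_ja_{ij}\tilde\gamma_j\tilde x_j,\tag{1a}$$

$$\dot\gamma=-\mathcal L\tilde\gamma,\qquad \mathbf 1^T\gamma(0)=1.\tag{1b}$$

A tilde denotes the last broadcast value, and every agent broadcasts at $t=0$. This is the algorithm of [3], except that (1a) uses $\tilde\gamma_j$, which the neighbors have received, in place of $\gamma_j$.

**Assumption 2:** Each $h_i$ is $\mu$-strongly convex and has an $\omega$-Lipschitz gradient. Write $\kappa=\omega/\mu$. The gain $\alpha$ is continuous, positive and nonincreasing, with $\alpha(t)\to0$ and $\int_0^\infty\alpha=\infty$.

Let $e_\gamma=\tilde\gamma-\gamma$. Agent $i$ broadcasts $\gamma_i$ as soon as its triggering condition holds. Two conditions are considered:

$$|e_{\gamma i}|\ge\delta_i(t),\tag{2a}$$

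$$|e_{\gamma i}|\ge\sigma\min\{\gamma_i,\tilde\gamma_i\}.\tag{2b}$$

In (2a), $\delta_i$ is continuous, positive and nonincreasing. This covers constant thresholds and the exponential thresholds of [3]. Condition (2b), with $\sigma>0$, is a relative threshold in the spirit of [11]. Under either condition,

$$\gamma(t)=e^{-\mathcal L(t-t_0)}\gamma(t_0)-\int_{t_0}^t\mathcal Le^{-\mathcal L(t-\tau)}e_\gamma(\tau)\,d\tau.\tag{3}$$

The columns of the kernel in (3) are, up to sign, velocities of the untriggered estimator. The objective is therefore to bound the *path length*

$$\ell(\mathcal L)=\max_{o\in\mathcal V}\int_0^\infty\|\mathcal Le^{-\mathcal Lt}\mathbf e_o\|_1\,dt .$$

The same quantity controls transposed systems. Suppose that $M^T$ is a Laplacian and that every block of $f$ satisfies $\|f_j(\tau)\|\le b$ on $[t_0,t]$. Summing along row $i$ of the kernel gives

$$\Big\|\Big[\int_{t_0}^t\big(Me^{-M(t-\tau)}\otimes I_n\big)f(\tau)\,d\tau\Big]_i\Big\|\le\ell(M^T)\,b.\tag{4}$$

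The following lemma bounds a weighted length when the nodes outside a set $U$ are held at zero.

**Lemma 1:** Under Assumption 1, let $o\in U\subseteq\mathcal V$. Let $v(0)=\mathbf e_o/\phi_o$, let $v_j\equiv0$ for $j\notin U$, and let

$$\phi_i\dot v_i=\sum_{j\in\mathcal V}c_{ij}(v_j-v_i),\qquad i\in U.$$

Then

$$\sum_{i\in U}\phi_i^2\int_0^\infty|\dot v_i|\,dt\le2\phi(U)-\phi_o .$$

If $U=\mathcal V$, the right-hand side can be replaced by $1-\phi_o$.

***Proof:*** The solution is nonnegative and real analytic. Every bounded time interval therefore splits into finitely many intervals on which the order of the $v_i$ is fixed. On such an interval, label $U$ as $\{1,\dots,r\}$ with $v_1\ge\dots\ge v_r\ge0$. Set $S_k=\{1,\dots,k\}$, $J_0=0$, and

$$J_k=-\sum_{i\in S_k}\phi_i\dot v_i=\sum_{i\in S_k,\ j\in\mathcal V\setminus S_k}(c_{ji}v_i-c_{ij}v_j).$$

In this sum $v_i\ge v_k\ge v_j$. Since balanced weights are balanced across every cut,

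$$J_k\ge v_k\sum_{i\in S_k,\ j\in\mathcal V\setminus S_k}(c_{ji}-c_{ij})=0,\qquad \phi_k\dot v_k=J_{k-1}-J_k.\tag{5}$$

Consider the continuous function

$$E=\sum_{i,j\in U}\phi_i\phi_j\max\{v_i,v_j\}.$$

On the present interval, $E=\sum_kw_k\phi_kv_k$ with $w_k=\phi_k+2\sum_{l=k+1}^r\phi_l$. Here $w_k-w_{k+1}=\phi_k+\phi_{k+1}$ and $w_r=\phi_r$. Summation by parts and (5) give

$$-\dot E=\sum_{k=1}^r\phi_k(J_{k-1}+J_k)\ge\sum_{k=1}^r\phi_k|J_{k-1}-J_k|=\sum_{i\in U}\phi_i^2|\dot v_i|.$$

Integrating, and using $E(0)=2\phi(U)-\phi_o$ and $E\ge0$, proves the first claim. If $U=\mathcal V$, then $v\to\mathbf 1$ and $E\to1$, which proves the second. ■

**Remark 1:** The sign property in (5) is the familiar monotonicity of sorted sums [9], [12]. On a balanced digraph $\phi=\mathbf 1/N$, and Lemma 1 with $U=\mathcal V$ gives $\ell(\mathcal L)\le N-1$. In general the length is $\sum_i\phi_i\int|\dot v_i|$, so the same argument loses a factor $1/\min_i\phi_i$. The next section removes this loss by applying the lemma to a whole family of sets $U$.

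## III. WEIGHT-FREE BOUNDS OVER DIRECTED NETWORKS

The resulting inequalities will be combined by the following lemma. Its proof borrows the truncation step used for maximal inequalities.

**Lemma 2:** Let $\phi_i>0$ and $\rho_i\ge0$, $i=1,\dots,N$, satisfy

$$\sum_i\phi_i^2(\rho_i-\theta)_+\le2\sum_{i:\rho_i>\theta}\phi_i\qquad\text{for all }\theta\ge0.\tag{6}$$

Then $\sum_i\phi_i\rho_i\le4N$.

***Proof:*** Define the right-continuous step functions

$$m(\theta)=\sum_{i:\rho_i>\theta}\phi_i,\qquad s(\theta)=\sum_{i:\rho_i>\theta}\phi_i^2 .$$

Hypothesis (6) reads $\int_\theta^\infty s\le2m(\theta)$. For $\lambda>0$, let $T_\lambda=\{\theta\ge0:m(\theta)>\lambda s(\theta)\}$. Since $m$ and $s$ vanish together, Tonelli's theorem gives

$$\sum_i\phi_i\rho_i=\int_0^\infty m(\theta)\,d\theta=\int_0^\infty\!\!\int_{T_\lambda}s(\theta)\,d\theta\,d\lambda .$$

If $T_\lambda$ is nonempty, it has a least element $\theta_\lambda$, and

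$$\int_{T_\lambda}s\le2m(\theta_\lambda)\le2\big(2m(\theta_\lambda)-\lambda s(\theta_\lambda)\big)\le2\sum_i\phi_i(2-\lambda\phi_i)_+ .$$

The last expression is also an upper bound when $T_\lambda$ is empty. The claim follows because $\int_0^\infty\phi_i(2-\lambda\phi_i)_+\,d\lambda=2$ for every $i$. ■

**Theorem 1:** Under Assumption 1,

$$\ell(\mathcal L)\le4N-1 .$$

Moreover, the supremum of $\ell(\mathcal L)$ over strongly connected digraphs with $N$ nodes is at least $2N-2$.

***Proof:*** The two bounds are treated separately.

### A. Upper bound analysis

Fix $o$, and let $p(t)=e^{-\mathcal Lt}\mathbf e_o$ and $u=\Phi^{-1}p$. Then $\dot u=-Qu$. Define

$$\rho_i=u_i(0)+\int_0^\infty|\dot u_i|\,dt .$$

These numbers are finite because $\dot u$ decays exponentially, and

$$\sum_i\phi_i\rho_i=1+\int_0^\infty\|\dot p\|_1\,dt .$$

By Lemma 2, it suffices to verify (6).

Fix $\theta\ge0$ and let $U=\{i:\rho_i>\theta\}$, which may be assumed nonempty. Regard the nodes of $U^c=\mathcal V\setminus U$ as inputs to $U$. Variation of constants gives

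$$u_U(t)=v(t)+\int_0^tK(\tau)\,u_{U^c}(t-\tau)\,d\tau,\tag{7}$$

where $v(t)=e^{-Q_{UU}t}u_U(0)$ and $K(\tau)=-e^{-Q_{UU}\tau}Q_{UU^c}\ge0$. The integral is absent if $U=\mathcal V$. From $Q\mathbf 1=0$ one has $-Q_{UU^c}\mathbf 1=Q_{UU}\mathbf 1$, so

$$\int_0^TK(\tau)\mathbf 1\,d\tau=\mathbf 1-e^{-Q_{UU}T}\mathbf 1\le\mathbf 1\qquad\text{for all }T\ge0.\tag{8}$$

Differentiating (7) yields

$$\dot u_U(t)=\dot v(t)+K(t)u_{U^c}(0)+\int_0^tK(\tau)\,\dot u_{U^c}(t-\tau)\,d\tau .$$

Take absolute values and integrate over $t\ge0$. For $i\in U$, this gives

$$\rho_i\le v_i(0)+\int_0^\infty|\dot v_i|\,dt+\sum_{j\notin U}\rho_j\int_0^\infty K_{ij}(\tau)\,d\tau .$$

Every $j\notin U$ has $\rho_j\le\theta$, so by (8) the last sum is at most $\theta$. Hence

$$\sum_{i\in U}\phi_i^2(\rho_i-\theta)\le\sum_{i\in U}\phi_i^2\Big(v_i(0)+\int_0^\infty|\dot v_i|\,dt\Big).$$

If $o\notin U$, then $v\equiv0$ and the right-hand side vanishes. If $o\in U$, then $v$, extended by zero, is the solution in Lemma 1. The right-hand side is then at most $\phi_o+2\phi(U)-\phi_o=2\phi(U)$. This proves (6).

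### B. Lower bound analysis

For small $\eta>0$, take the path with $a_{k+1,k}=\eta^k$ and $a_{k,k+1}=\eta^N$, $1\le k<N$. Start the Markov chain at node 1 and observe it at the times $t_k=\eta^{1/2-k}$, $1\le k\le N$.

A backward jump occurs before $t_k$ with probability at most $\eta^{1/2}$, and the same holds for a jump from $k$ to $k+1$. The waiting times for the first $k-1$ forward jumps have total mean $\sum_{l<k}\eta^{-l}=o(t_k)$. Thus $p(t_k)\to\mathbf e_k$ as $\eta\to0$, and

$$\ell(\mathcal L)\ge\sum_{k<N}\|p(t_{k+1})-p(t_k)\|_1\to2N-2 .\qquad\blacksquare$$

**Remark 2:** Under detailed balance, $c_{ij}=c_{ji}$, a standard argument shows that the supremum is exactly $2N-2$. The spectral theorem implies that $(e^{-\mathcal Lt})_{jj}$ decreases from $1$ to $\phi_j$. For $j\ne o$, $p_j$ is the convolution of this function with a first-passage density, so its variation is at most $2-\phi_j$. Adding $1-\phi_o$ for the node $o$ gives $2N-2$, and the path above satisfies detailed balance. In general the diagonal entries oscillate, and this argument fails.

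Theorem 1 also gives $|\lambda|/\operatorname{Re}\lambda<4N$ for every nonzero eigenvalue of $\mathcal L$. Up to a constant, this is the sector bound of [13]. That spectral bound does not by itself control $\ell(\mathcal L)$, since $\mathcal L$ may be far from normal.

**Theorem 2:** Under Assumption 1, the estimator (1b) has the following properties.

(a) With trigger (2a), there is no Zeno behavior, and

$$\sup_{t\ge0}\|\gamma(t)-e^{-\mathcal Lt}\gamma(0)\|_1\le4N\sum_i\delta_i(0),\qquad \limsup_{t\to\infty}\|\gamma(t)-\phi\|_1\le4N\sum_i\delta_i(\infty).$$

(b) With trigger (2b), $\gamma(0)>0$ and $\sigma\le1/(12N)$, there is no Zeno behavior and $\gamma$ stays positive. There is a time $T$, which may depend on the graph, $\sigma$ and $\gamma(0)$, such that

$$|\gamma_i(t)-\phi_i|\le6N\sigma\,\phi_i\qquad\text{for all }i\text{ and }t\ge T.$$

After $T$, consecutive events of agent $i$ are at least $1/(28Nd_i^{out})$ apart.

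***Proof:*** (a) Expand $e_\gamma$ in the unit vectors. By Theorem 1, the integral in (3) has $\ell_1$ norm at most $4N\sum_i\delta_i(t_0)$. Taking $t_0=0$ gives the first bound on the interval of existence. Hence $\gamma$ and $\dot\gamma$ are bounded. Each $\delta_i$ has a positive minimum on any bounded interval, so events cannot accumulate. Letting $t\to\infty$ and then $t_0\to\infty$ in (3) gives the second bound.

(b) The trigger keeps $\gamma_i$ between $\tilde\gamma_i/(1+\sigma)$ and $(1+\sigma)\tilde\gamma_i$. Therefore $\gamma_i>0$ and $|e_{\gamma i}|\le\sigma\gamma_i$. Since $\mathbf 1^T\gamma=1$, both $\gamma$ and $\dot\gamma$ are bounded. Also $\dot\gamma_i\ge-(1+\sigma)d_i^{out}\gamma_i$, so $\gamma_i$ has a positive lower bound on any bounded interval. Each event requires a displacement of at least $\sigma$ times this lower bound, which excludes Zeno behavior.

Let $u=\Phi^{-1}\gamma$. Then

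$$\dot u=-Q(u+\Phi^{-1}e_\gamma),\qquad |e_{\gamma j}|/\phi_j\le\sigma u_j,\qquad \phi^Tu=1,$$

and $e^{-Qt}\to\mathbf 1\phi^T$. The number $R=\limsup_{t\to\infty}\|u-\mathbf 1\|_\infty$ is finite. Apply (4) with $M=Q$, and Theorem 1 to $Q^T$. Letting $t\to\infty$ and then $t_0\to\infty$ gives

$$R\le(4N-1)\sigma(1+R).$$

As $(4N-1)\sigma<1/3$, it follows that $R<6N\sigma$. This provides $T$.

For $t\ge T$ one has $1/2\le u_i\le3/2$. Thus $\tilde u_i=\tilde\gamma_i/\phi_i$ satisfies

$$|\tilde u_i-1|\le6N\sigma+\tfrac32\sigma\le7N\sigma.\tag{9}$$

Since $\dot u_i=\sum_j(c_{ij}/\phi_i)(\tilde u_j-\tilde u_i)$, one obtains $|\dot u_i|\le14N\sigma d_i^{out}$. Between consecutive events after $T$, $u_i$ moves by at least $\sigma/2$. This takes a time of at least $1/(28Nd_i^{out})$. ■

**Remark 3:** The eventual inter-event bound in (b) does not depend on $\sigma$. Theorem 1 also applies to ordinary consensus, $\dot y_i=\sum_ja_{ij}(\tilde y_j-\tilde y_i)$, on any fixed strongly connected digraph. If $|\tilde y_j-y_j|\le\delta$, whether because of triggering, quantization or noise, then by (4) every $y_i$ stays within $(4N-1)\delta$ of its error-free trajectory for all time.

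**Corollary 1:** Under Assumptions 1 and 2, run (1) with $\gamma(0)>0$ and trigger (2b), where $\sigma\le1/(28\kappa N^2)$. Let agent $i$ broadcast $x_i$ as soon as $\|\tilde x_i-x_i\|\ge\delta$, for a constant $\delta>0$. Then all inter-event times of each trigger have a positive lower bound, and

$$\limsup_{t\to\infty}\max_i\|x_i(t)-x^*\|\le4\kappa N\big(\delta+7N\sigma\|x^*\|\big).$$

***Proof:*** Theorem 2(b) applies. The right-hand side of (1a) grows at most linearly in $x$, so the solution is global and has no Zeno behavior. Write (1a) as

$$\dot x=-\alpha\nabla h(x)-(W\otimes I_n)(x+f),\qquad f_i=\tilde u_i\tilde x_i-x_i,$$

where $\nabla h$ stacks the local gradients. Let $\bar x$ be the mean of the $x_i$, and put

$$X=\max_i\|x_i-x^*\|,\qquad Y=\|\bar x-x^*\|,\qquad Z=\max_i\|x_i-\bar x\|.$$

Let $\epsilon=7N\sigma$ and $b=(1+\epsilon)\delta+\epsilon\|x^*\|$. By (9), $\|f_i\|\le b+\epsilon X$ for $t\ge T$.

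The flow $e^{-Wt}$ decays exponentially on vectors of zero mean, and $\ell(W^T)\le N-1$ by Remark 1. Also $\|\nabla h_i(x_i)\|\le\|\nabla h_i(x^*)\|+\omega X$. For $t\ge t_0\ge T$, variation of constants and (4) therefore give

$$Z(t)\le Ce^{-c(t-t_0)}Z(t_0)+(N-1)(b+\epsilon\bar X)+C\alpha(t_0)(1+\bar X).\tag{10}$$

Here $\bar X=\sup_{[t_0,t]}X$, and the constants $C,c>0$ do not depend on $t_0$ or $t$.

Next, $\dot{\bar x}=-(\alpha/N)\sum_i\nabla h_i(x_i)$. Assumption 2 gives $D^+Y\le-\alpha\mu(Y-\kappa Z)$ for the upper right derivative. By comparison, and since $\int_0^\infty\alpha=\infty$,

$$\sup_{[t_0,t]}Y\le Y(t_0)+\kappa\sup_{[t_0,t]}Z,\qquad \limsup_{t\to\infty}Y\le\kappa\limsup_{t\to\infty}Z.\tag{11}$$

Note that $X\le Y+Z$, $1+\kappa\le2\kappa$ and $2\kappa(N-1)\epsilon\le1/2$. Choose $t_0$ with $2\kappa C\alpha(t_0)\le1/4$. Then (10) and (11) bound $\bar X$ by $\frac34\bar X$ plus a constant independent of $t$. Hence $x$ and $\dot x$ are bounded. Together with Theorem 2(b), this proves the claim about inter-event times.

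Finally, let $t\to\infty$ and then $t_0\to\infty$. With $X_\infty=\limsup X$, one obtains $X_\infty\le2\kappa(N-1)b+X_\infty/2$. The stated bound follows from $(N-1)(1+\epsilon)\le N$. ■

The proof of Theorem 1 used time invariance in the convolution (7). The last result shows what happens without it.

**Theorem 3:** Let $\mathcal L(t)$ be piecewise constant, with finitely many switches on bounded intervals. Suppose that its values are Laplacians of strongly connected digraphs on $N$ nodes with a common Perron vector $\phi$. If $\dot p=-\mathcal L(t)p$ and $p(0)=\mathbf e_o$, then

$$\int_0^\infty\|\dot p\|_1\,dt\le2^N-2 .$$

For every $N$, no smaller constant is valid for all such systems.

***Proof:*** For the upper bound, use the Lorenz curve, as in [12]:

$$\Lambda_t(m)=\max\{z^Tp(t):z\in[0,1]^N,\ z^T\phi=m\},\qquad 0\le m\le1 .$$

It is continuous in $t$ and satisfies $m\le\Lambda_t(m)\le1$. Consider an interval on which the graph and the order of the ratios $p_i/\phi_i$ are fixed. Use the notation of Lemma 1 with $U=\mathcal V$, so that $J_0=J_N=0$.

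The function $\Lambda_t$ linearly interpolates the points $(\phi(S_k),\sum_{i\in S_k}p_i)$. Hence $-\partial_t\Lambda_t$ linearly interpolates the points $(\phi(S_k),J_k)$, and it is nonnegative by (5). It follows that

$$\|\dot p\|_1=\sum_{k=1}^N|J_{k-1}-J_k|\le2\sum_{k=1}^{N-1}J_k\le-2\sum_{\emptyset\ne S\subsetneq\mathcal V}\partial_t\Lambda_t(\phi(S)).$$

The last sum does not refer to the current order. Integrating bounds the length by $2\sum_S(1-\phi(S))$. Pairing each $S$ with its complement shows that this equals $2^N-2$.

For the lower bound, a *merge* of a node set means redistributing the mass of $p$ on that set in proportion to $\phi$. The normalization of $\phi$ is irrelevant here.

A merge of $\{i,j\}$ can be approximated by an admissible graph. Set $a_{kl}=\zeta\phi_k$ for all $k\ne l$, add $\phi_i$ to $a_{ij}$ and $\phi_j$ to $a_{ji}$, and run this graph for a time $\zeta^{-1/2}$. Its Perron vector is proportional to $\phi$, and its transition matrix tends to the merge as $\zeta\to0$.

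Let $\ell_N$ be the supremum of the summed $\ell_1$ displacements over all $\phi$, all starting nodes and all finite sequences of two-node merges. A path is at least as long as any inscribed polygon, and $\ell_1=0$. It therefore suffices to prove $\ell_{N+1}\ge2\ell_N+2$.

Take a sequence on $N$ nodes that starts at $o$. Add a node $0$ with weight $\eta$, place the unit mass there, and merge $\{0,o\}$. The displacement tends to $2$ as $\eta\to0$. Then replace each original merge $\{i,j\}$ by a block of $q$ repetitions of the two merges $\{i,0\}$ and $\{0,j\}$.

The displacement of a merge $\{i,0\}$ is twice the absolute change in $p_i$, and likewise for $\{0,j\}$. A block therefore has total displacement at least $2|\Delta p_i|+2|\Delta p_j|$, where $\Delta$ denotes the net change over the block.

Merges are orthogonal projections for the inner product $\sum_kp_kp'_k/\phi_k$. As $q\to\infty$, each block thus tends to the merge of $\{0,i,j\}$. As $\eta\to0$ afterwards, the mass left at node $0$ vanishes, and the states between blocks tend to those of the original sequence. The original merge has displacement $|\Delta p_i|+|\Delta p_j|$, so in the limit every displacement is at least doubled. This proves the recursion. ■

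**Remark 4:** The extremal construction passes every transfer of mass through a much lighter node, and each added node doubles the length. By Theorem 3, an argument that remains valid under switching with a common $\phi$ cannot give a subexponential bound on $\ell(\mathcal L)$ in terms of $N$ alone.

## IV. EXAMPLES

*Example 1 (sharpness of Theorem 2).* Let $N$ be a multiple of 4 and take the directed cycle with unit weights. Then $\dot\gamma_i=\tilde\gamma_{i-1}-\tilde\gamma_i$, with indices modulo $N$, and $\phi=\mathbf 1/N$. Put $r_i=\min\{i,N-i\}$, so that $|r_i-r_{i-1}|=1$. Until the first event,

$$\gamma_i(t)=(1-t)\gamma_i(0)+t\gamma_{i-1}(0).$$

For trigger (2a) with $\delta_i\equiv\delta$, choose $\gamma_i(0)=1/N+\delta(r_i-N/4)$. These values sum to one and are nonnegative when $\delta\le4/N^2$. Every agent first fires at $t=1$, when $\gamma_i(1)=\gamma_{i-1}(0)$. The profile therefore rotates forever. At every integer time,

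$$\|\gamma-\phi\|_1=\delta\sum_i|r_i-N/4|=N^2\delta/8,$$

while Theorem 2(a) gives the ultimate bound $4N^2\delta$.

For trigger (2b), choose $\gamma_i(0)$ proportional to $(1+\sigma)^{r_i}$. The same rotation occurs. At integer times, the largest and smallest entries have ratio $(1+\sigma)^{N/2}\ge1+N\sigma/2$, and so

$$\max_i|\gamma_i/\phi_i-1|\ge\frac{N\sigma}{4+N\sigma}.$$

Suppose that an eventual relative accuracy $\varepsilon\le1/2$ is required on all strongly connected $N$-node digraphs and from all positive initial states. Then $\sigma\le8\varepsilon/N$ is necessary for these $N$. By Theorem 2(b), $\sigma\le\varepsilon/(6N)$ is sufficient.

*Example 2 (comparison with spectral estimates).* For $N\ge3$, take unit-weight edges $k\to k+1$ for $k<N$ and $k\to1$ for $k\ge2$. Then $\phi_k=2^{-k}$ for $k<N$, and $\phi_N=2^{1-N}$.

The matrix $\hat{\mathcal L}=W+W^T$ used in [3] has $\hat{\mathcal L}_{NN}=2^{2-N}$. The Rayleigh quotient at $\mathbf e_N-\mathbf 1/N$ gives $\lambda_2(\hat{\mathcal L})\le2^{3-N}$. Since $\|W\|\ge W_{11}=1/2$, the spectral factor $\|W\|/\lambda_2(\hat{\mathcal L})$ is at least $2^{N-4}$.

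In contrast, trigger (2b) with $\sigma=1/(60N)$ and a positive initial state eventually estimates every entry of $\phi$ to within 10%, including the exponentially small ones. The events of each agent are eventually at least $1/(56N)$ apart.

## V. CONCLUSIONS

On a fixed strongly connected digraph, the path length of the Perron estimator is at most linear in the number of agents, whatever the weights. This gives triggering-error bounds of optimal order for the estimator, and a weight-free ultimate bound for smooth strongly convex DOPs. These results concern accuracy; the duration of the transient still depends on the graph. Under switching with a common Perron vector, the worst-case length is exactly $2^N-2$. For fixed digraphs, the exact worst-case length between $2N-2$ and $4N-1$ is not determined here.

## REFERENCES

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

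[2] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," arXiv:1603.03461.

[3] C. Xian, Q. Tao, Y. Liu, H. Wang and Y. Zhao, "Event-triggered distributed optimization algorithm over directed networks: A nonsingular estimator approach," in *Proc. 62nd IEEE Conf. Decision and Control*, 2023.

[4] J. Kim and W. Choi, "Gradient-push algorithm for distributed optimization with event-triggered communications," arXiv:2111.06315.

[5] G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

[6] F. Ceragioli, C. De Persis and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, 2011; arXiv:1001.2620.

[7] E. Kofman, "A second-order approximation for DEVS simulation of continuous systems," *Simulation*, vol. 78, no. 2, 2002.

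[8] Y. Rabani, A. Sinclair and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," in *Proc. 39th IEEE Symp. Foundations of Computer Science*, 1998.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, pp. 214–218, 2013; extended version, arXiv:1102.2361.

[10] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207.

[11] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[12] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. 31st IEEE Symp. Foundations of Computer Science*, 1990.

[13] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.
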